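\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}

\title{\LARGE \bf The Worst-Case Signal-to-Noise Ratio Needed to Learn a Stabilizing Gain from $k$ Batches of Continuous-Time Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With exact data, one batch of measurements suffices to initialize and run policy iteration for the continuous-time LQR problem. We determine how large the signals must become, relative to a disturbance of bounded energy, before a stabilizing gain can be guaranteed. The system has $m$ inputs, grows at rate at most $1$, and can be made to decay at rate $1/\tau$, where $\tau\ge32$. Its norms and overshoots are at most $M\ge\max\{m,\tau\}$. A deterministic learner observes one trajectory in $k$ batches and may change its policy between them. We show that a signal-to-noise ratio of $M^{O(m\Lambda)}$, where $\Lambda=\min_{j\le k}j\tau^{1/j}$, suffices in every state dimension $n$. We also show that $M^{\Omega(m\Lambda)}$ is necessary in the worst case when $M$ exceeds a fixed power of $m\tau$ and $n\ge M$. In this regime one batch costs $M^{\Theta(m\tau)}$, about $\log\tau$ batches cost $M^{\Theta(m\log\tau)}$, and further batches do not improve the order of the exponent.
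\end{abstract}

\section{INTRODUCTION}

Policy iteration solves the linear quadratic regulator (LQR) problem starting from any stabilizing gain \cite{Kleinman}. Its off-policy versions need no model and reuse one batch of measurements in all iterations \cite{Jiang}. Lopez and M\"uller \cite{LM} gave such an algorithm for continuous-time systems, with an exploration input chosen in advance along the lines of \cite{Willems}. They also obtained the initial stabilizing gain from the same batch, following \cite{vW}. For exact data from a controllable system, the policy therefore never has to change while data are collected.

The authors of \cite{LM} report, however, that their method runs into ill-conditioned data for large systems. Moreover, an unstable system keeps growing during the experiment. It is thus natural to ask what range of signal magnitudes is needed to find a stabilizing gain, whether it must grow with the state dimension, and how much is lost by collecting data only once.

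The closest results concern discrete time. Chen and Hazan \cite{CH} control an unknown, strongly controllable system at an initial cost that is exponential in the system size. They prove an exponential lower bound using systems with as many inputs as states; see also \cite{Ghai}. Hu, Wierman and Qu \cite{Hu} reduce the cost when there are few unstable modes, under additional spectral and actuation assumptions. A stabilizing gain can also be found by gradually removing a discount factor \cite{Lamperski,Perdomo}. The hardness results in \cite{Tsiamis,Zeng} use systems whose control-theoretic constants deteriorate with the dimension. Peregudin and Dinh \cite{PD} compare short predetermined experiments with the best causal ones, with constants that depend on the dimension and no bound on the state. In continuous time, dimension reduction for off-policy learning is studied in \cite{Sadamoto} for stable and semi-stable systems.

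The contribution of this paper is a pair of matching bounds. Consider systems with $m$ inputs whose open-loop growth rate is at most $1$ and for which some feedback achieves the decay rate $1/\tau$, with $\tau\ge32$. Let $M\ge\max\{m,\tau\}$ bound all norms and overshoots. Let $S_k$ be the least worst-case signal-to-noise ratio with which a deterministic learner can find a stabilizing gain from one trajectory divided into $k$ batches. We prove
\begin{equation}
\begin{gathered}
M^{c\,m\Lambda_k(\tau)}\le S_k\le M^{C\,m\Lambda_k(\tau)},\\
\Lambda_k(\tau):=\min_{j\in\{1,\dots,k\}}j\,\tau^{1/j},
\end{gathered}
\label{main}
\end{equation}
with absolute constants $c,C>0$. The upper bound holds in every state dimension $n$, without controllability or spectral gap assumptions. The lower bound holds when $M$ exceeds a fixed power of $m\tau$ and $n\ge M$.

In that regime, the exponent for a single batch is of order $m\tau$, whatever the exploration input. A second batch reduces it to $m\sqrt\tau$. After about $\log\tau$ batches it reaches $m\log\tau$, and further adaptation does not reduce its order. In particular, no bound polynomial in $M$ and $\tau$ holds in all dimensions, even for one input. To our knowledge, neither this tradeoff nor the superpolynomial lower bound was known. Both bounds concern signal magnitudes, and we make no claim about computation time.

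Our algorithm borrows probing pulses of increasing size from \cite{CH} and the stepwise reduction of the growth rate from \cite{Lamperski,Perdomo}. Geometric batch lengths are familiar from bandit problems \cite{Perchet}. The main new argument is the lower bound, in which the effort spent on one unstable mode is made to excite the next.

Section \ref{secprel} formulates the problem. The upper and lower bounds are proved in Sections \ref{secup} and \ref{seclow}. Section \ref{secprac} discusses consequences for the LQR problem, and Section \ref{secconc} concludes.

\section{PRELIMINARIES}
\label{secprel}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|f\|_{[0,s]}$ for the $L^2$ norm on $[0,s]$. Signals vanish at negative times. Convolution is denoted by $*$ and the Laplace transform by $\hat f$. Logarithms are natural.

\subsection{The class of systems}

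Consider the system
\begin{equation}
\dot x=Ax+Bu+w,
\label{sys}
\end{equation}
with measured state $x\in\mathbb R^n$ and input $u\in\mathbb R^m$. The initial state and the unmeasured disturbance are \emph{admissible} if $|x(0)|\le1$ and $\|w\|_{L^2}\le1$. Throughout, $\tau\ge32$ and $M\ge\max\{m,\tau\}$.

\begin{defn}
The pair $(A,B)$ belongs to $\mathcal P(M,\tau)$ if there is a gain $K_\circ$ such that $\|A\|,\|B\|,\|K_\circ\|\le M$ and, for all $t\ge0$,
\begin{equation*}
\|e^{At}\|\le Me^{t},\qquad \|e^{(A-BK_\circ)t}\|\le Me^{-t/\tau}.
\end{equation*}
\end{defn}

The growth rate $1$ only fixes the unit of time. Thus $\tau$ compares the open-loop growth rate with an achievable decay rate. The learner knows $n,m,M,\tau$, but not $A$, $B$ or $K_\circ$.

\subsection{Learning in batches}

\begin{defn}
A \emph{$k$-batch learner} is a deterministic rule that acts at time $0$ and at the end of each batch. Given any record of the past input and state, it either stops and returns a gain, or starts a new batch. In the latter case it selects a finite positive duration, a gain $K$ and a square-integrable signal $r$, and applies
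\begin{equation*}
u(t)=-Kx(t)+r(t).
\end{equation*}
It uses at most $k$ batches, and the state is never reset.
\end{defn}

A learner is \emph{valid} if its returned gain is stabilizing for all $(A,B)\in\mathcal P(M,\tau)$ and all admissible $x(0),w$. Its \emph{signal-to-noise ratio} is the supremum, over the same set, of
\begin{equation*}
\Big(\int_0^{t_f}\big(|x|^2+|u|^2\big)\,dt\Big)^{1/2},
\end{equation*}
where $t_f$ is the stopping time. The infimum of this ratio over valid $k$-batch learners is $S_k$.

The case $k=1$ includes every experiment with a predetermined input, such as the one in \cite{LM}. Large $k$ includes nonlinear adaptive sampled-data experiments with arbitrarily fast sampling. Note that $\Lambda_k(\tau)=k\tau^{1/k}$ for $k\le\log\tau$, and that $e\log\tau\le\Lambda_k(\tau)\le e\lceil\log\tau\rceil$ for $k\ge\log\tau$.

\subsection{Two classical facts}

Let $L_i$ be the Laguerre polynomials \cite{Szego}. They satisfy $L_i(0)=1$ and $L_i'=-\sum_{j<i}L_j$. The functions $l_i(t)=e^{-t/2}L_i(t)$, $i\ge0$, form an orthonormal basis of $L^2(0,\infty)$, and
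\begin{equation}
\mathcal Ll_i=(i+\tfrac12)l_i,\qquad \mathcal Lf:=-(tf')'+\tfrac t4f.
\label{lag}
\end{equation}

If $p_1,\dots,p_d$ are distinct and have positive real parts, then the $L^2(0,\infty)$ distance from $e^{-p_it}$ to the span of the other $e^{-p_jt}$ equals
\begin{equation}
\frac1{\sqrt{2\re p_i}}\prod_{j\ne i}\Big|\frac{p_i-p_j}{p_i+\bar p_j}\Big|.
\label{dist}
\end{equation}
This is the M\"untz distance formula, which follows from Cauchy's determinant \cite{BE}.

\section{A DIMENSION-FREE ALGORITHM FOR THE INITIAL STABILIZING GAIN}
\label{secup}

In this section we prove the upper bound in (\ref{main}). We say that a gain $K$ has \emph{level} $\delta$ if
\begin{equation*}
\|K\|\le M,\qquad \|e^{(A-BK)t}\|\le M^{15}e^{(\delta-1/\tau)t}\quad(t\ge0).
\end{equation*}
The zero gain has level $2$, and a gain of level $1/(2\tau)$ is stabilizing. Each batch will lower the level.

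\subsection{An off-policy test}

Let $Y:[0,L]\to\mathbb R^{n\times m}$ be an absolutely continuous approximation of the impulse response under a gain $K$. By superposition, the response under another gain $F$ is predicted by the solution $Z_F$ of the linear Volterra equation
\begin{equation*}
Z_F=Y+Y*\big((K-F)Z_F\big).
\end{equation*}
Define the score
\begin{equation}
\mathcal V(F):=\max_{0\le t\le L}e^{t/\tau}\|Z_F(t)\|.
\label{score}
\end{equation}
The score involves only $m$ responses over a finite time. The next lemma shows that it nevertheless controls the response from every initial state.

\begin{lem}
\label{lemtest}
Let $(A,B)\in\mathcal P(M,\tau)$, $\|K\|\le M$, $1/(2\tau)\le\delta\le2$ and $L=12\delta^{-1}\log M$. Suppose that
\begin{equation}
\|Y(0)-B\|+\int_0^L\|\dot Y-(A-BK)Y\|\,dt\le M^{-40}.
\label{acc}
\end{equation}
Then $\mathcal V(K_\circ)\le2M^2$. Moreover, every $F$ with $\|F\|\le M$ and $\mathcal V(F)\le3M^2$ has level $\delta$.
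\end{lem}
\begin{proof}
Let $\|F\|\le M$, and put $Z=Z_F$, $g=(K-F)Z$ and $E=\dot Y-(A-BK)Y$. Differentiation gives
\begin{equation*}
\dot Z=(A-BF)Z+R,\quad R=E+E*g+(Y(0)-B)g.
\end{equation*}
We have $L\le M^3$, $e^{L/\tau}\le M^{24}$ and $\int_0^L\|g\|\le2ML\mathcal V(F)$. Hence
\begin{equation*}
\rho:=\|Z(0)-B\|+\int_0^Le^{t/\tau}\|R\|\,dt\le\frac{1+\mathcal V(F)}{M^{11}}.
\end{equation*}
For $F=K_\circ$, variation of constants yields $\mathcal V(K_\circ)\le M(M+\rho)$. This implies the first claim.

Now let $\mathcal V(F)\le3M^2$. Put $A_\circ=A-BK_\circ$ and $\Delta=K_\circ-F$, so that $A-BF=A_\circ+B\Delta$. Extend $Z$ and $R$ by zero beyond $L$, and let $\re s\ge\beta:=\delta-1/\tau$. The resolvent $T=(sI-A_\circ)^{-1}$ satisfies $\|T\|\le M/\delta\le2M^2$, and $\|\hat Z(s)\|\le6M^3$. The Laplace transform of the equation for $Z$ is
\begin{equation*}
\hat Z=TB(I+\Delta\hat Z)+T\Xi,
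\end{equation*}
where $\Xi=Z(0)-B+\hat R-e^{-sL}Z(L)$. Here
\begin{equation*}
\|\Xi\|\le\rho+3M^2e^{-\delta L}\le M^{-8}.
\end{equation*}
It follows that
\begin{equation*}
(I-\Delta TB)(I+\Delta\hat Z)=I+\Delta T\Xi,\qquad\|\Delta T\Xi\|\le\tfrac12.
\end{equation*}
The square matrix $I-\Delta TB$ is therefore invertible, with inverse of norm at most $26M^4$. Consequently
\begin{equation*}
(sI-A+BF)^{-1}=T+TB(I-\Delta TB)^{-1}\Delta T
\end{equation*}
exists for $\re s\ge\beta$ and has norm at most $M^{12}$. Since $\|A-BF\|\le2M^2$, Cauchy's formula on the boundary of $\{\re s\le\beta,\ |s|\le4M^2\}$ gives $\|e^{(A-BF)t}\|\le4M^{14}e^{\beta t}$.
\end{proof}

\subsection{The algorithm}

Algorithm 1 obtains (\ref{acc}) without resets, by making each pulse much larger than the state left by the earlier ones. Here $e_i$ is the $i$th unit vector in $\mathbb R^m$.

\begin{figure}[h]
\hrule
{\bf Algorithm 1: Stabilization in $k$ batches}
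{\hrule\small
\begin{algorithmic}[1]
\State Set $K_0=0$, $h=M^{-50}$ and $\Gamma=M^{120\tau^{1/k}}$.
\For{$j=1,\dots,k$}
\State Set $\delta_j=2(4\tau)^{-j/k}$ and $L=12\delta_j^{-1}\log M$.
\For{$i=1,\dots,m$}
\State Set $a=\Gamma^{(j-1)m+i}$.
\State Apply $u=-K_{j-1}x+(a/h)e_i$ for a time $h$.
\State Apply $u=-K_{j-1}x$ for a time $L$. Store $x/a$ on this interval as column $i$ of $Y$.
\EndFor
\State Form (\ref{score}) with $K=K_{j-1}$. By any fixed rule, select $K_j$ with $\|K_j\|\le M$ and $\mathcal V(K_j)\le3M^2$ (or $K_j=0$ if there is none).
\EndFor
\State Return $K_k$.
\end{algorithmic}
\hrule}
\end{figure}

\begin{thm}
\label{thup}
Let $\tau\ge32$ and $M\ge\max\{m,\tau\}$. For every $n$ and $k$, every $(A,B)\in\mathcal P(M,\tau)$ and all admissible $x(0),w$, Algorithm 1 returns a gain with
\begin{equation*}
\|K_k\|\le M,\qquad\|e^{(A-BK_k)t}\|\le M^{15}e^{-t/(2\tau)}.
\end{equation*}
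Moreover, $S_k\le M^{Cm\Lambda_k(\tau)}$ for an absolute constant $C$.
\end{thm}
\begin{proof}
We show by induction that $K_j$ has level $\delta_j$, where $\delta_0=2$, and that $|x|\le M^{-50}a$ when a pulse of area $a$ begins. Both statements hold initially.

Consider a pulse in channel $i$ of batch $j$. Since $\|A-BK_{j-1}\|\le2M^2$ and $a\ge M^{50}$, we have $|x|\le2Ma$ during the pulse, and $|x/a-Be_i|\le M^{-46}$ at its end. Afterwards, the equation error of the stored column is $w/a$. Its $L^1$ norm is at most $\sqrt L/a\le M^{-48}$. On this interval,
\begin{equation*}
|x|\le M^{15}e^{\delta_{j-1}L}(2Ma+\sqrt L)\le M^{17+48\tau^{1/k}}a.
\end{equation*}
This is at most $M^{-50}\Gamma a$, as required for the next pulse. Summing the errors of the $m\le M$ columns gives (\ref{acc}). By Lemma \ref{lemtest}, a gain passing the test exists and $K_j$ has level $\delta_j$. This completes the induction, and $\delta_k=1/(2\tau)$.

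Throughout the experiment $|x|,|u|\le2\Gamma^{km+1}$, and its duration is at most $km(M^3+1)$. The signal-to-noise ratio is thus at most $M^{Cmk\tau^{1/k}}$. Running the algorithm with the best number $j\le k$ of batches proves the last claim.
\end{proof}

\section{A MATCHING LOWER BOUND}
\label{seclow}

The hard systems consist of a stable memory, which stores the input, and of unstable modes driven by outputs of this memory. To contain a mode, the input must nearly satisfy an interpolation condition at its eigenvalue. The learner cannot react to the mode until late, so it must correct its earlier input by a much larger one. This correction then excites the next, slower mode.

In this section $\mu\ge m\tau$ is an integer larger than a suitable absolute constant. We set
\begin{equation*}
\sigma=2/\tau,\quad D=C_1m\log\mu,\quad N=\mu^3,\quad\eta=2^{-N}.
\end{equation*}
The absolute constant $C_1\ge1$ is fixed in the proof of Theorem \ref{thlow}. The threshold for $\mu$ is chosen afterwards, and in particular $D\tau\le\mu^2$. We write $X\lesssim Y$ if $X\le\mu^CY$ for an absolute $C$ that does not depend on $C_1$.

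For $b>0$, the convolution of $2N+2$ uniform densities on $[0,b/(2N+2)]$ is a $C^{2N}$ probability density supported in $[0,b]$. Its $i$th derivative is bounded by $(8N/b)^{i+1}$ for $i\le2N$. We call this density $\phi$ when $b=1$ and $\psi$ when $b=\mu^{-5}$. Thus $|\psi^{(i)}|\le\mu^{9(i+1)}$.

\subsection{A memory with silent outputs}

Let $A_L$ be the lower triangular matrix of order $\mu^{29}$ with $-1/2$ on the diagonal and $-1$ below it. Let $\mathbf 1$ be the vector of ones. The entries of $e^{A_Lt}\mathbf 1$ are the functions $l_i(t)$, and $A_L+A_L^\top=-\mathbf 1\mathbf 1^\top$. The memory is
\begin{equation}
\dot\xi=A_0\xi+B_0u,\qquad\xi(0)=0,
\label{mem}
\end{equation}
with $A_0=I_m\otimes(A_L-\sigma I)$ and $B_0=I_m\otimes\mathbf 1$. Note that $\|e^{A_0t}\|\le e^{-\sigma t}$. For a complex row $c$, put
\begin{equation*}
G_c(\lambda):=c(\lambda I-A_0)^{-1}B_0.
\end{equation*}
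We call $c$ \emph{silent until $t$} for the input $u$ if
\begin{equation*}
\|c\xi\|_{[0,s]}\le\eta\|u\|_{[0,s]}\quad\text{for all }s\le t.
\end{equation*}

The next lemma gives two kinds of silent outputs. The second kind can stay silent $m$ times longer for the same gain, which produces the factor $m$ in (\ref{main}).

\begin{lem}
\label{lemsil}
Let $0<t\le\mu^2$ and $\lambda=\alpha+\ii\omega$, with $0<\alpha\le1$ and $|\omega|\le\mu^4$.

($i$) For every unit row $\nu\in\mathbb C^{1\times m}$ there is a row $c$, silent until $t$ for every input, such that $G_c(\lambda)=\gamma\nu$ with
\begin{equation*}
\tfrac14e^{-(\alpha+\sigma)t}\le|\gamma|\le2.
\end{equation*}

($ii$) For every $u\in L^2[0,t]$ there is a row $c$, silent until $t$ for $u$, such that
\begin{equation*}
\tfrac14e^{-(\alpha+\sigma)t/m}\le|G_c(\lambda)|\le2.
\end{equation*}

In both cases $|c|\le\mu^{24}$.
\end{lem}
\begin{proof}
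We first approximate row-valued filters of the form
\begin{equation*}
\theta(s)=e^{-\sigma s}f(s),\qquad f(s)=\sum_l\theta_l\psi(s-t_l),
\end{equation*}
where $0\le t_l\le\mu^2$ and $\sum_l|\theta_l|\le\mu^{13}$. The function $f$ is supported in $[0,2\mu^2]$, and $|f^{(i)}|\le\mu^{22+9i}$.

Apply the operator $\mathcal L$ of (\ref{lag}) to a term $s^af^{(b)}$ with $a\le N$. The result is a combination of such terms, in which $a$ grows by at most one and $b$ by at most two. The absolute values of the coefficients sum to at most $\mu^7$. Hence $\|\mathcal L^Nf\|_{L^2}\le\mu^{28N}$. By integration by parts and (\ref{lag}), the Laguerre expansion of $f$, cut after $\mu^{29}$ terms, has $L^2$ error at most $\mu^{-N}$.

Let $c$ collect the retained coefficients. Then $|c|\le\|f\|_{L^2}\le\mu^{24}$ and
\begin{equation}
\int_0^\infty|ce^{A_0s}B_0-\theta(s)|\,ds\le\sqrt\tau\mu^{-N}\le\eta/2.
\label{approx}
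\end{equation}
In particular, $G_c(\lambda)$ is within $\eta/2\le\frac14e^{-2\mu^2}$ of
\begin{equation}
\hat\theta(\lambda)=\hat\psi(\lambda+\sigma)\sum_l\theta_le^{-(\lambda+\sigma)t_l}.
\label{that}
\end{equation}
Since $\psi$ is supported in $[0,\mu^{-5}]$, we have $\frac12\le|\hat\psi(\lambda+\sigma)|\le1$.

For ($i$), take $f=\nu\psi(\cdot-t)$. Then $\theta*u=0$ on $[0,t]$, and $G_c(\lambda)$ is a multiple of $\nu$. The claim follows from (\ref{approx}) and (\ref{that}).

For ($ii$), we use elementary Potapov factors \cite{Potapov}. Extend $u$ by zero, and set $h=\mu^{-10}$, $d=\lfloor t/h\rfloor$ and $\tilde u=\psi*(e^{\sigma\cdot}u)$. Let $U(q)=\sum_{i\ge1}\tilde u(ih)q^i$ and $\Theta_0=I_m$. Suppose that $\Theta_{i-1}U=O(q^i)$. Let $\Pi_i$ be a rank-one orthogonal projector whose range contains the coefficient of $q^i$ in this product, and put
\begin{equation*}
\Theta_i(q)=(I-\Pi_i+q\Pi_i)\Theta_{i-1}(q).
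\end{equation*}
Then $\Theta_iU=O(q^{i+1})$. The matrix polynomial $\Theta_d$ has degree at most $d$, determinant $q^d$, and norm at most one on the closed unit disk. At $q_0=e^{-(\lambda+\sigma)h}$, therefore,
\begin{equation*}
1\ge\|\Theta_d(q_0)\|\ge|q_0|^{d/m}\ge e^{-(\alpha+\sigma)t/m}.
\end{equation*}
Choose a unit row $\nu$ with $|\nu\Theta_d(q_0)|=\|\Theta_d(q_0)\|$. Define $\sum_l\theta_lq^l=\nu\Theta_d(q)$ and $t_l=lh$. There are at most $\mu^{12}+1$ coefficients, each of norm at most one. The bounds on $G_c(\lambda)$ now follow from (\ref{that}).

It remains to prove silence. We have $(\theta*u)(s)=e^{-\sigma s}y(s)$, where $y(s)=\sum_l\theta_l\tilde u(s-lh)$. By construction, $y$ vanishes at every point of $h\mathbb Z$ up to $t$. Fix $s\le t$. On $(-\infty,s]$,
\begin{equation*}
|y^{(N)}|\le\mu^{22+9N}e^{\sigma s}\|u\|_{[0,s]}.
\end{equation*}
The distances from $s$ to the last $N$ grid points up to $s$ have product at most $N!h^N$. The remainder formula for polynomial interpolation, applied to the real and imaginary parts of $y$, gives
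\begin{equation*}
|(\theta*u)(s)|\le2\mu^{22-N}\|u\|_{[0,s]}.
\end{equation*}
Hence $\|\theta*u\|_{[0,s]}\le\frac\eta2\|u\|_{[0,s]}$, and (\ref{approx}) completes the proof.
\end{proof}

\subsection{The hard systems}

Let $n\ge\mu^{31}$. The state consists of $\xi$, of $\mu$ blocks of dimension $m+2$, and of any remaining coordinates. For $j=0,\dots,J$, we select a plane in block $j$ and identify it isometrically with $\mathbb C$. Its coordinate obeys
\begin{equation}
\dot z_j=\lambda_jz_j+c_j\xi+w_j,\qquad\lambda_j=\alpha_j+\ii\omega_j.
\label{mode}
\end{equation}
On the orthogonal complement of the memory and these planes, $A=-I$ and the input does not act. The initial state is zero, and the disturbance enters only in (\ref{mode}). Because each block has dimension $m+2$, its plane can be placed in the kernel of any given gain.

With $G_j=G_{c_j}(\lambda_j)$, the coordinate
\begin{equation*}
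y_j=z_j+c_j(\lambda_jI-A_0)^{-1}\xi
\end{equation*}
satisfies
\begin{equation}
\dot y_j=\lambda_jy_j+G_ju+w_j.
\label{modal}
\end{equation}

\begin{lem}
\label{lemclass}
Suppose that $\alpha_{j+1}\le\alpha_j/8$ for $j<J$ and that, for all $j$,
\begin{gather*}
\sigma\le\alpha_j\le1,\qquad\mu^{-2}\le|\omega_j|\le\mu^4,\\
|c_j|\le2\mu^{24},\qquad\mu^{-9C_1}\le|G_j|\le4.
\end{gather*}
Then the system belongs to $\mathcal P(\mu^{C_2},\tau)$, where $C_2\ge31$ depends only on $C_1$.
\end{lem}
\begin{proof}
Call a quantity polynomial if it is bounded by a power of $\mu$ whose exponent depends only on $C_1$. We have $8^J\le\mu$. The norms of $A$, of $B$, of the map $(\xi,z)\mapsto(\xi,y)$ and of its inverse are polynomial. In the new coordinates $A$ is block diagonal, so $e^{-t}\|e^{At}\|$ is polynomial.

Let $(A_1,B_1)$ be the real pair that represents (\ref{modal}) for all $j$. Put $\bar A=A_1+\sigma I$ and
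\begin{equation*}
W=\int_0^\infty e^{-\bar At}B_1B_1^\top e^{-\bar A^\top t}\,dt.
\end{equation*}
In the unitary coordinates $(y_j,\bar y_j)/\sqrt2$, the matrix $\bar A$ is diagonal. Its entries $p_i$ are the numbers $\lambda_j+\sigma$ and their conjugates. The corresponding rows $\beta_i$ of $B_1$ have norms $|G_j|/\sqrt2$. Thus $\|W\|$ is polynomial, and
\begin{equation*}
\zeta^*W\zeta=\Big\|\sum_i\bar\zeta_i\beta_ie^{-p_it}\Big\|_{L^2}^2.
\end{equation*}
For each $i$, this is at least $|\zeta_i|^2|\beta_i|^2$ times the square of (\ref{dist}).

In (\ref{dist}), the factor belonging to $\bar p_i$ is $|\operatorname{Im}p_i|/|p_i|\ge\mu^{-7}$. Each of the other $2J$ factors is at least $1/2$, because the real parts differ by a factor of at least four. Their product is at least $1/\mu$. Hence $\|W^{-1}\|$ is polynomial.

Since $\bar AW+W\bar A^\top=B_1B_1^\top$, the classical Gramian feedback $u=-B_1^\top W^{-1}y$ makes $e^{2\sigma t}y^\top W^{-1}y$ nonincreasing when $w=0$. So $y$ and $u$ decay at rate $\sigma$ with polynomial overshoot. The memory then decays like $(1+t)e^{-\sigma t}\le\tau e^{-t/\tau}$, up to a polynomial factor.
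\end{proof}

\subsection{The lower bound}

\begin{thm}
\label{thlow}
There are absolute constants $c,C_0>0$ such that, for $\tau\ge32$, $M\ge(m\tau)^{C_0}$, $n\ge M$ and every $k\ge1$,
\begin{equation*}
S_k\ge M^{cm\Lambda_k(\tau)}.
\end{equation*}
\end{thm}
\begin{proof}
Take $\mu=\lfloor M^{1/C_2}\rfloor$. For large $C_0$, this $\mu$ meets our requirements, and $\log\mu\ge(\log M)/(2C_2)$. Fix a valid learner, and let $S$ be the maximum of $1$ and its signal-to-noise ratio. It suffices to prove
\begin{equation}
\log S\ge D\Lambda_k(\tau)/640.
\label{goal}
\end{equation}
Since $\Lambda_k(\tau)\le\tau$, we may assume $\log S\le D\tau\le\mu^2$.

\emph{Step 1: Construction of a run.} We run the learner on the memory and switch on the modes one after another. A block is zero until its mode is switched on. If the learner stops, we continue with $u=0$, regarded as an infinite batch with zero gain. Put $v=\phi*u$, which depends causally on $u$. Let $t^*=D\tau/16$ and $\ell_0=D$.

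Stage $j$ starts at time $\ell_j$, provided that $\ell_j<t^*$. Regard batches as half-open intervals and consider the one that contains $\ell_j$. Let $b_j>\ell_j$ be the minimum of its end time and $t^*$. Define
\begin{gather*}
\alpha_j=D/\ell_j,\qquad d_j=\max\{b_j,4\ell_j\},\\
a_j=d_j-3\ell_j,\qquad\ell_{j+1}=2d_j.
\end{gather*}
Note that $\ell_j\le a_j\le b_j$. Place the plane of $z_j$ in the kernel of the gain used in this batch. Then $u$ on $[0,b_j]$ does not depend on the choices made in stage $j$, and we may use it to make them.

(a) \emph{Choices at time $\ell_j$.} For $j\ge1$, let $\chi_j(t)=\int_{t-a_j+1}^\infty\phi$. This cutoff equals one for $t\le a_j-1$ and zero for $t\ge a_j$. Choose $\omega_j$ with $\mu^{-2}\le|\omega_j|\le\mu^4$ to maximize the norm of
\begin{equation*}
V_j:=\widehat{\chi_jv}(\alpha_j+\ii\omega_j).
\end{equation*}
Choose a unit row $\nu_j$ with $\nu_jV_j=|V_j|$. Lemma \ref{lemsil}($i$) gives $c_j'$, silent until $\ell_j$, with $G_j':=G_{c_j'}(\lambda_j)=\gamma_j\nu_j$. On $[\ell_j,4\ell_j]$, let $\dot z_j=\lambda_jz_j+c_j'\xi$.

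For $j=0$, take instead $\omega_0=1$, $c_0'=0$ and $G_0'=0$. Drive $z_0$ by the disturbance $w^\circ$ that equals $1/2$ on $[D,D+1]$ and zero elsewhere.

(b) \emph{Choices at time $4\ell_j$.} The input on $[0,d_j]$ is now determined, and so are
\begin{equation*}
U_j:=\int_0^{d_j}e^{-\lambda_jt}v\,dt,\quad
\kappa_j:=\begin{cases}G_j'U_j,&j\ge1,\\ \hat\phi(\lambda_0)\hat w^\circ(\lambda_0),&j=0.\end{cases}
\end{equation*}
Lemma \ref{lemsil}($ii$) gives $c_j''$, silent until $4\ell_j$. Write $G_j''=G_{c_j''}(\lambda_j)$. Multiply $c_j''$ by a unimodular number so that
\begin{equation}
|G_j'+G_j''|\ge|G_j''|,\qquad|\kappa_j+G_j''U_j|\ge|\kappa_j|.
\label{phase}
\end{equation}
This is possible because each inequality holds on a closed half circle of phases, and two closed half circles intersect. From time $4\ell_j$ on, let $\dot z_j=\lambda_jz_j+c_j\xi$ with $c_j=c_j'+c_j''$.

Let $J\ge1$ be the first index with $\ell_J\ge t^*$. The run ends at $t_e=d_{J-1}$, and we set $u=0$ afterwards. Add a last mode with $\alpha_J=D/\ell_J$ and $\omega_J=1$. Take $c_J$ from Lemma \ref{lemsil}($ii$), silent until $t_e$, and keep $z_J=0$ during the run. If the learner has stopped by time $t_e$, place the plane of $z_J$ in the kernel of the returned gain.

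\emph{Step 2: The run comes from a system in the class.} We have $\ell_{j+1}\ge8\ell_j$ and $\ell_J\le8t^*$, so $\alpha_J\ge\sigma$. Lemma \ref{lemsil} and (\ref{phase}) give $4\ge|G_j|\ge\frac14e^{-8D/m}\ge\mu^{-9C_1}$. By Lemma \ref{lemclass}, the time-invariant system (\ref{mem}), (\ref{mode}) belongs to $\mathcal P(M,\tau)$.

This system produces our run if the disturbance consists of $w^\circ$ and of terms that cancel $c_j'\xi$, $c_j''\xi$ and $c_J\xi$ until these are switched on. By silence,
\begin{equation}
\|w\|_{[0,s]}\le\tfrac12+2\mu\eta\|u\|_{[0,s]},\qquad s\le t_e.
\label{wb}
\end{equation}
Suppose that $\|u\|_{[0,s]}=2S$ for some $s\le t_e$. Then $w$, cut off at $s$, is admissible and produces the same run up to $s$. This contradicts the definition of $S$. By continuity, $\|u\|_{[0,t_e]}<2S$, and $w$ is admissible.

If the learner had stopped by time $t_e$, the plane of $z_J$ would be invariant and unstable under the returned gain. This contradicts validity. So the learner is still running at $t_e$, and $\|(x,u)\|_{[0,t_e]}\le S$. Moreover, $\ell_0,\dots,\ell_{J-1}$ lie in different batches, so $J\le k$.

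\emph{Step 3: Each mode forces a correction.} Let $j<J$. Choose $t\in[t_e-1,t_e]$ with $|x(t)|\le S$, so that $|y_j(t)|\lesssim S$. By (\ref{modal}),
\begin{equation*}
e^{-\lambda_jt}y_j(t)=\int_0^te^{-\lambda_js}(G_ju+w_j)\,ds.
\end{equation*}
Extending the input integral to $t_e$ changes it by at most $4eSe^{-\alpha_jt_e}$. The cancelling terms in $w_j$ contribute at most $2\mu\eta S\le Se^{-\alpha_jt_e}$. Multiply by $\hat\phi(\lambda_j)$, whose modulus is at most one, and split $\hat v(\lambda_j)$ at time $d_j$. This gives
\begin{equation*}
\Big|\kappa_j+G_j''U_j+G_j\int_{d_j}^\infty e^{-\lambda_jt}v\,dt\Big|\lesssim Se^{-\alpha_jt_e}.
\end{equation*}
By (\ref{phase}),
\begin{equation}
|\kappa_j|\lesssim\int_{d_j}^\infty e^{-\alpha_jt}|v|\,dt+Se^{-\alpha_jt_e}.
\label{corr}
\end{equation}

\emph{Step 4: A weighted maximum.} Put $d_{-1}=0$. Let $\Psi$ be the continuous function with $\Psi(0)=0$ that has slope $\alpha_j/16$ on $[d_{j-1},d_j]$ for $j<J$ and is constant after $t_e$. For $j<J$, define
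\begin{equation*}
g_j(t)=\alpha_jt-\Psi(t),\qquad s_j=a_j-\ell_j/2.
\end{equation*}
The slope of $g_j$ equals $\frac{15}{16}\alpha_j$ on $[d_{j-1},d_j]$ and is at least this large afterwards. Since $d_{j-1}\le s_j=d_j-\frac72\ell_j$, we have
\begin{equation}
\begin{gathered}
\Psi(d_j)-\Psi(s_j)=\tfrac7{32}D,\quad g_j(a_j)-g_j(s_j)=\tfrac{15}{32}D,\\
g_j(d_j)-g_j(a_j)=\tfrac{45}{16}D.
\end{gathered}
\label{incr}
\end{equation}
Consider the finite positive number
\begin{equation*}
Q=\max\Big\{Se^{-\Psi(t_e)},\ \sup_{t\ge s_0}e^{-\Psi(t)}|v(t)|\Big\}.
\end{equation*}
Because $\alpha_j\ge1/\mu$, for $\max\{d_{j-1},s_0\}\le a\le t_e$ we have
\begin{equation}
\int_a^\infty e^{-\alpha_jt}|v|\,dt+Se^{-\alpha_jt_e}\lesssim Qe^{-g_j(a)}.
\label{tail}
\end{equation}
Hence (\ref{corr}) gives $|\kappa_j|\lesssim Qe^{-g_j(d_j)}$.

The Laplace transform of a probability density on $[0,1]$ has real part at least $e^{-1}\cos1$ at $\lambda_0=1+\ii$. Thus $|\kappa_0|\ge e^{-D}/60$. As $g_0(d_0)\ge3D$, we obtain
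\begin{equation}
e^{2D}\lesssim Q.
\label{qlow}
\end{equation}

\emph{Step 5: The maximum is not attained early.} Let $1\le j<J$. Lemma \ref{lemsil}($i$) gives $|\gamma_j|\ge\frac14e^{-2D}$. By (\ref{incr}) and (\ref{tail}),
\begin{equation*}
|V_j|=\nu_jV_j\le\frac{|\kappa_j|}{|\gamma_j|}+\int_{a_j-1}^{d_j}e^{-\alpha_jt}|v|\,dt\lesssim Qe^{-g_j(a_j)}.
\end{equation*}
The function $f=e^{-\alpha_jt}\chi_jv$ is supported in $[0,\mu^2]$. From $|v^{(i)}|\le(8N)^{i+1}S$ and $|\chi_j^{(i)}|\le(8N)^i$ we get $|f^{(N)}|\le8NS(17N)^N$. Split the Fourier inversion integral of $f$ at $|\omega|=\mu^{-2}$ and $|\omega|=\mu^4$. We bound the three parts using the support of $f$, the choice of $\omega_j$, and $N$ integrations by parts, respectively:
\begin{equation*}
\sup|f|\le\frac1\pi\sup|f|+\frac{\mu^4}\pi|V_j|+\eta S.
\end{equation*}
Since $\eta S\le Se^{-\alpha_jt_e}$, it follows that $\sup|f|\lesssim Qe^{-g_j(a_j)}$. Therefore
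\begin{equation*}
e^{-\Psi(t)}|v(t)|\lesssim Qe^{g_j(t)-g_j(a_j)}\qquad(t\le a_j-1).
\end{equation*}
For $t\in[d_{j-1},s_j]$ we have $g_j(t)\le g_j(s_j)$. For $t\in[s_{j-1},d_{j-1}]$, (\ref{incr}) gives
\begin{equation*}
g_j(t)\le g_j(d_{j-1})+\tfrac7{32}D\le g_j(s_j)+\tfrac7{32}D.
\end{equation*}
In both cases $g_j(t)-g_j(a_j)\le-D/4$. Hence
\begin{equation}
e^{-\Psi(t)}|v(t)|\lesssim Qe^{-D/4}\qquad(s_0\le t<s_{J-1}).
\label{early}
\end{equation}

\emph{Step 6: Conclusion.} Fix $C_1$ so large that $8N$ and the factors hidden in (\ref{qlow}) and (\ref{early}) are at most $\frac12e^{D/4}$. Then $Q\ge e^D$, and the left side of (\ref{early}) is at most $Q/2$. For $t\ge s_{J-1}$, the bound $|v|\le8NS$ and (\ref{incr}) give $e^{-\Psi(t)}|v(t)|\le e^DSe^{-\Psi(t_e)}$. By the definition of $Q$,
\begin{equation*}
e^D\le Q\le e^DSe^{-\Psi(t_e)},
\end{equation*}
that is, $\log S\ge\Psi(t_e)$.

Finally, $d_j-d_{j-1}\ge\frac78d_j=\frac7{16}\ell_{j+1}$ and $\ell_J/\ell_0\ge\tau/16$. The inequality of arithmetic and geometric means yields
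\begin{equation*}
\Psi(t_e)\ge\frac{7D}{256}\sum_{j=0}^{J-1}\frac{\ell_{j+1}}{\ell_j}\ge\frac D{40}\,J\Big(\frac\tau{16}\Big)^{1/J}.
\end{equation*}
Since $1\le J\le k$, this proves (\ref{goal}).
\end{proof}

\begin{rem}
Assuming controllability, as in \cite{LM}, does not change Theorem \ref{thlow}. Enlarge $C_2$ by one and replace the constructed $A$ by $A-\epsilon I$. All bounds that define the class then have slack, so a much smaller perturbation yields a controllable pair in the class. The constructed run has finite energy. For small $\epsilon$, the change of model is therefore absorbed by the slack in (\ref{wb}), and the unstable closed-loop eigenvalue in Step 2 persists.
\end{rem}

\section{PRACTICAL CONSIDERATIONS}
\label{secprac}

\subsection{Systems with a bounded LQR cost}

Let $\mathcal Q(H)$ consist of the stabilizable pairs with $\|A\|,\|B\|\le1$ whose LQR cost matrix, for identity weights, satisfies $\|P^*\|\le H$. If the model is known, the optimal feedback keeps $\int_0^\infty(|x|^2+|u|^2)\,dt$ polynomial in $H$ for all admissible $x(0),w$. The following corollary gives the price of not knowing the model. By an \emph{adaptive controller} we mean a learner that never stops and whose batch durations have a positive lower bound.

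\begin{cor}
There is an absolute constant $C_3$ such that, for $H\ge(2m)^{C_3}$ and $n\ge H$, both of the following quantities for the class $\mathcal Q(H)$ equal $\exp(\Theta(m\log^2H))$:

($i$) the infimum of the signal-to-noise ratios of valid learners with any number of batches;

($ii$) the infimum, over adaptive controllers, of the worst-case value of $\int_0^\infty(|x|^2+|u|^2)\,dt$.

The upper bounds hold for every $n$.
\end{cor}
\begin{proof}
The Riccati equation shows that each eigenvalue $p$ of $P^*$ satisfies $1\le2p+p^2$, so $p\ge1/3$. Under the optimal feedback and with $w=0$, the function $x^\top P^*x$ decays at rate at least $1/H$. Hence $\mathcal Q(H)\subset\mathcal P(2H,2H)$. Theorem \ref{thup} with $k=\lceil\log(2H)\rceil$ gives the upper bound in ($i$). Applying the returned gain forever gives the one in ($ii$).

For the lower bounds, let $M=H^{1/6}$ and $\tau=M^{1/(2C_0)}$. For large $C_3$ these satisfy the hypotheses of Theorem \ref{thlow}. If $(A,B)\in\mathcal P(M,\tau)$, then the gain $K_\circ$ has a cost matrix of norm at most $(1+M^2)M^3\tau/2\le H$ for the slowed system $(A/M,B/M)$. This system thus lies in $\mathcal Q(H)$. Slowing time by $M$ keeps disturbances admissible and increases the energy of $(x,u)$. So Theorem \ref{thlow} gives the lower bound in ($i$).

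The proof of Theorem \ref{thlow} uses validity only to exclude early stopping, and uses $k$ only to bound $J$. It therefore applies to adaptive controllers, with $J\tau^{1/J}\ge e\log\tau$. This gives the lower bound in ($ii$).
\end{proof}

\subsection{The effect of resets}

Suppose that the state can be returned to the unit ball before each pulse. Then all pulses in Algorithm 1 may have area $M^{50}$. With $k=\lceil\log\tau\rceil$, the proof of Theorem \ref{thup} gives a signal-to-noise ratio that is polynomial in $M$, using at most $m\lceil\log\tau\rceil$ resets. The superpolynomial growth that remains for large $k$ in Theorem \ref{thlow} is thus caused by learning along one trajectory.

\section{CONCLUSIONS}
\label{secconc}

On the class $\mathcal P(M,\tau)$, a stabilizing gain can be learned from one disturbed trajectory with a signal-to-noise ratio that does not depend on the state dimension. For $M\ge(m\tau)^{C_0}$ and $n\ge M$, we determined the exponent of the best worst-case ratio, up to an absolute factor, for every number of batches. In this regime, collecting data only once is exponentially costly in $\tau$, and about $\log\tau$ policy changes attain the best possible order. Three questions are left open: the sharp rate for small $n$, the rate for randomized learners that may fail with small probability, and whether the nonconvex gain selection in Algorithm 1 can be carried out in polynomial time.

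\end{document}
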